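# Globally Convergent Methods for Structured Inverse Singular Value Problems with Multiple Singular Values and Random Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that multiple singular values can make the inverse singular value problem globally solvable. The basis matrices are deterministic, and the unknown $m\times n$ matrix has uniformly random singular vectors. Let $D$ be the number of equations imposed by the prescribed singular values and their multiplicities. Let $\nu$ be the degree of the basis, which is $1$ for the additive problem and $O(\log n)$ for square Toeplitz and Hankel bases.

For bounded $m/n$, and under a separation condition on the prescribed values, a regularized Newton method converges to the unknown matrix from every starting point, and finally quadratically, when $D\ge\nu n\log^7n$. For square matrices, with no separation condition, a hybrid method halves an error bound at each sweep when $D\ge n(\nu\log n)^K$, where $K$ is an absolute constant. Both results hold with high probability for large $n$, the second over a polynomial number of sweeps. For the additive, Toeplitz and Hankel bases, the condition on $D$ is necessary for recovering the matrix up to a power of $\log n$.

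**Keywords** Inverse singular value problem, multiple singular values, Newton method, global convergence, Haar measure

**AMS subject classification.** 65F18, 65H10, 15A29, 60B20

## 1 Introduction

Structured matrices with given singular values are needed in sequence design, circuit modelling and other applications; see [6, 13]. We study the following form of the problem.

**ISVP:** *Given real $m\times n$ matrices $A_0,\dots,A_d$ $(m\ge n)$ and numbers $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find $\mathbf c\in\mathbb R^d$ such that these numbers are the singular values of*
$$A(\mathbf c):=A_0+\sum_{l=1}^dc_lA_l .$$

Chu [5] introduced the problem with $d=n$. The Newton-type methods of [5, 20] need a starting point near a solution. Ma and Bai [13] globalized a nonsmooth Newton method by regularization and line searches, and Yu, Wang, Shen and Li [21] recently gave a global method that avoids singular value decompositions. The convergence theorems in [13, 21] yield a solution only under conditions on the computed sequence, such as nonsingularity at an accumulation point. They do not identify problems that will be solved.

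Multiple singular values are an obstacle in that theory, because they destroy differentiability. The experiments in [13] suggest that they may also help. In Example 6.3 there, which has a triple singular value, all ten runs return the generating vector up to sign. In Examples 6.1 and 6.2, which have distinct values, the runs scatter over different solutions. We prove that enough multiplicity makes the generating vector computable without an initial guess.

Two numbers govern the results. Put $\sigma_i^*:=0$ for $n<i\le m$. For $s\in\{\sigma_1^*,\dots,\sigma_n^*\}$, let $p_s$ and $q_s$ count the indices $i\le m$ and $i\le n$, respectively, with $\sigma_i^*=s$. For a set $\mathcal S$ of such values, define
$$D(\mathcal S):=\sum_{s\in\mathcal S}D_s,\qquad D_s:=\tfrac12q_s(q_s+1)\quad(s>0),\qquad D_0:=p_0q_0 .$$
We write $D$ when $\mathcal S$ contains all the values. This is the codimension of the manifold of matrices with the prescribed singular values [10]. The corresponding count for eigenvalues is central in [9].

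Without loss of generality, $A_1,\dots,A_d$ are orthonormal in the Frobenius inner product. Their *degree* is
$$\nu:=\max\Big\{1,\ \Big\|\sum_{l=1}^dA_lA_l^T\Big\|_2,\ \Big\|\sum_{l=1}^dA_l^TA_l\Big\|_2\Big\}.$$
It depends only on their span, and $d\le\nu n$. If the parameters are individual matrix entries, then $\nu$ is the largest number of them in a row or column.

Every solvable instance has the form $A(\mathbf c^*)=U\Sigma V^T$. We fix the basis and $\Sigma$, and take $U$ and $V$ uniformly at random. For large $n$ we prove the following.

- If $m/n$ is bounded, the values in $\mathcal S$ are separated in the sense of Definition 3.2, and $D(\mathcal S)\ge\nu n\log^7n$, then with high probability a deterministic Newton method converges to $\mathbf c^*$ from every starting point. The convergence is globally linear and locally quadratic (Theorem 4.3).
- If $m=n$ and $D\ge n(\nu\log n)^K$, then no assumption on the spacing of the singular values is needed. A hybrid method gains one bit of accuracy per sweep, with failure probability at most $n^{-10}$ per sweep (Theorem 5.4).
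- If $D<d$, then $\mathbf c^*$ is almost surely not an isolated solution (Proposition 2.2).

In particular, for the square additive problem $A_0+\operatorname{diag}(\mathbf c)$, polylogarithmic multiplicities suffice. So does a single multiplicity of order $\sqrt n$ times a power of $\log n$.

The closest global results known to us are of two kinds. The first uses convexity. Nuclear norm minimization completes low-rank matrices from random entries [3], and our probability model is the random orthogonal model of that paper. Trace minimization separates a diagonal matrix from a singular positive semidefinite one [17]. By the ellipsoid fitting bound in [1], a random kernel of dimension $C\sqrt n$ suffices for this, but the multiple eigenvalue must lie at the end of the spectrum. Convex relaxations of inverse eigenvalue problems are studied in [4]. The second kind uses random measurements, as in the experiments of [16] with nonconvex shrinkage of singular values. Here the basis is fixed, and the multiple values may be numerous and lie inside the spectrum.

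Section 2 contains the probabilistic estimates. Sections 3 and 4 present and analyze the Newton method. Section 5 removes the separation condition for square matrices, and Section 6 gives examples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\ell:=\log n$. Let $\mathcal L:=\operatorname{span}\{A_1,\dots,A_d\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. We identify $\mathbb R^d$ isometrically with $\mathcal L$ through the basis. Set
$$\Theta(M):=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.$$
The following assumption is in force throughout.

**Assumption 2.1** *We have $n\le m\le\alpha n$ for a fixed $\alpha$. The basis and $\Sigma:=\operatorname{diag}(\sigma_1^*,\dots,\sigma_n^*)\in\mathbb R^{m\times n}$ are deterministic, and $\Sigma\ne0$. Moreover, $A(\mathbf c^*)=X^*:=U\Sigma V^T$, where $U\in\mathcal O(m)$ and $V\in\mathcal O(n)$ are independent and Haar distributed. The vector $\mathbf c^*$ is arbitrary and may depend on $U,V$.*

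Thus $A(\mathbf c)=X^*+E$ with $E=\mathbf c-\mathbf c^*\in\mathcal L$. We put $\widetilde M:=U^TMV$ and denote the columns of $U,V$ by $\mathbf u_i,\mathbf v_j$.

**Proposition 2.2** *If $d>D$, then almost surely $\mathbf c^*$ is not an isolated solution of the ISVP.*

**Proof:** The matrix $X^*$ is uniformly distributed on a compact analytic manifold of dimension $mn-D$. The restriction of $I-\Pi$ to this manifold has locally constant rank outside a closed null set. That rank is at most $mn-d<mn-D$. By the constant rank theorem, the fiber through $X^*$ almost surely has positive dimension. □

From now on, $n$ is sufficiently large, and $C,c$ are positive constants depending only on $\alpha$. An estimate holds *with high probability* if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging the constants. Polynomially many such estimates can therefore be combined. We use five known facts.

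**(F1)** [18] Let $Z=\sum_i\xi_iZ_i$, where the $Z_i$ are fixed $d_1\times d_2$ matrices and the $\xi_i$ are independent signs or standard normal variables. Put $v:=\max\{\|\mathbb EZZ^T\|_2,\|\mathbb EZ^TZ\|_2\}$. Then $\mathbb P(\|Z\|_2\ge t)\le(d_1+d_2)e^{-t^2/2v}$.

**(F2)** [14, Corollary 10.3] Let $0\preceq M_{il}\preceq bI_d$ for $1\le i,l\le k$, and put $\bar M:=k^{-1}\sum_{i,l}M_{il}$. For a uniformly random permutation $\pi$, with high probability,
$$\Big\|\sum_iM_{i\pi(i)}-\bar M\Big\|_2\le C\Big(\sqrt{b\ell\|\bar M\|_2}+b\ell\Big).$$

**(F3)** [7, 12] Let $G$ be a standard Gaussian $p\times k$ matrix. Then $\mathbb E\|AGB\|_2\le\|A\|\|B\|_2+\|A\|_2\|B\|$. The norm exceeds this bound by $t\|A\|_2\|B\|_2$ with probability at most $e^{-t^2/2}$. For $p\ge k$, the same probability bound applies to the event $\sigma_{\min}(G)<\sqrt p-\sqrt k-t$.

**(F4)** [15, Chapter 5] On each component of $\mathcal O(m)\times\mathcal O(n)$, an $L$-Lipschitz function exceeds its median by $CLt/\sqrt n$ with probability at most $e^{-t^2}$, for $t\ge1$.

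**(F5)** The Frobenius ball of radius $\mu$ in $\mathcal L$ contains a $\theta$-net for the spectral norm with at most $\exp(C\nu\ell\mu^2/\theta^2)$ points. This is the dual Sudakov inequality [12, Section 3.3], since (F1) gives $\mathbb E\|\Pi G\|_2\le C\sqrt{\nu\ell}$.

The first lemma is a standard comparison of Haar and Gaussian matrices; see [19].

**Lemma 2.3** *Let $f$ be a seminorm on $\mathbb R^{m\times n}$ with $f\le\|\cdot\|$, and let $M$ be fixed. With high probability,*
$$f(\widetilde M)\le C\|M\|_2\big(\mathbb Ef(G)+\sqrt\ell\big)/\sqrt n .$$

**Proof:** Let $\|M\|_2=1$. Then $M$ is a convex combination of matrices with orthonormal columns. Hence $\mathbb Ef(\widetilde M)\le\mathbb Ef(Q)$, where $Q$ is the polar factor of $G$. We have $\mathbb E[G\mid Q]=\gamma Q$, where $\gamma\ge c\sqrt n$ is the mean singular value of $G$. Jensen's inequality gives $\mathbb Ef(Q)\le\mathbb Ef(G)/\gamma$.

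On each of the four components, the median of $f(\widetilde M)$ is at most eight times its overall mean. Now apply (F4). □

**Lemma 2.4** *Let $k_{ij}$, $k'_{ij}$ and $\omega_{ij}$ be fixed real numbers with $|k_{ij}|\le\omega_{ij}\le b$ and $|k'_{ij}|\le\min\{\omega_{ij},\omega_{ji}\}$. Let $\bar k,\bar\omega$ be the averages over $i\le m$, $j\le n$, and put $\beta:=b\nu\ell^2/n$. With high probability, every $E\in\mathcal L$ satisfies*
$$\Big|\sum_{i,j}k_{ij}\widetilde E_{ij}^2+\sum_{i<j\le n}k'_{ij}\widetilde E_{ij}\widetilde E_{ji}-\bar k\|E\|^2\Big|\le C\ell\big(\sqrt{\bar\omega\beta}+\beta\big)\|E\|^2 .$$

**Proof:** For a standard Gaussian vector $\mathbf g$, apply (F1) to $[A_1^T\mathbf g,\dots,A_d^T\mathbf g]$, which has $v\le\nu$. Normalize $\mathbf g$, and argue in the same way for the transposed basis. With high probability,
$$\|E^T\mathbf u_i\|^2,\ \|E\mathbf v_j\|^2\le\chi\|E\|^2\quad\forall E\in\mathcal L,\ \forall i,j,\qquad\chi:=C\nu\ell/n. \tag{1}$$
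This event and the law of $(U,V)$ are invariant under permutations and sign changes of the columns.

Suppose first that $k_{ij}\ge0$ and $k'_{ij}=0$. Permute the columns of $U$ at random, and apply (F2) to the quadratic forms $E\mapsto\sum_jk_{ij}(\mathbf u_l^TE\mathbf v_j)^2$. Their norms are at most $b\chi$, and the mean form is $\sum_j(m^{-1}\sum_ik_{ij})\|E\mathbf v_j\|^2$. A second application of (F2), to the columns of $V$, replaces this form by $\bar k\|E\|^2$. The total error is at most $C(\sqrt{\bar\omega\beta}+\beta)\|E\|^2$. Signed $k_{ij}$ are handled by taking positive and negative parts.

For the second sum, classify the pairs $i<j$ by the highest binary digit in which they differ. There are at most $C\ell$ classes. Within a class, no index occurs both as a first and as a second member. Multiply the columns $\mathbf u_i$ for first members by independent signs $\xi_i$. The sum over the class becomes $\sum_i\xi_i\langle X_iE,Y_iE\rangle$, where
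$$X_iE:=\big(|k'_{ij}|^{1/2}\widetilde E_{ij}\big)_j,\qquad Y_iE:=\big(\operatorname{sgn}(k'_{ij})|k'_{ij}|^{1/2}\widetilde E_{ji}\big)_j .$$
By (1), $\|X_i\|_2^2$ and $\|Y_i\|_2^2$ are at most $b\chi$. Both $\sum_iX_i^TX_i$ and $\sum_iY_i^TY_i$ are dominated by the form $\sum\omega_{ij}\widetilde E_{ij}^2$. That form does not depend on the signs and has norm at most $C(\bar\omega+\beta)$. Hence (F1) bounds the class by $C\sqrt{\beta(\bar\omega+\beta)}\|E\|^2$. □

The next lemma splits every $\widetilde E$ into a part with small weighted spectral norms and a part with small Frobenius norm. Its proof is a chaining argument of the kind used for restricted isometries [11].

Fix at most $n$ pairs of diagonal matrices $P_a,P_a'$ of orders $m,n$, with entries in $[0,1]$. Suppose that $\|P_a\|^2\le p_a$, $\|P_a'\|^2\le q_a$ and $1\le q_a\le p_a$. Define $B_a(Y):=P_aYP_a'$ and
$$\mathcal K(\rho,\theta):=\big\{Y:\ \|B_a(Y)\|_2\le(\rho\sqrt{p_a}+\theta\sqrt{p_aq_a})/n\ \ \forall a\big\}.$$
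Distances below are Frobenius distances.

**Lemma 2.5** (a) *Let $M$ be fixed, with $\|M\|\le\rho$ and $\|M\|_2\le\theta$. For $t\ge1$, with probability at least $1-e^{-t^2}$,*
$$\operatorname{dist}\big(\widetilde M,\,C\ell\,\mathcal K(\rho,\theta)\big)\le C\theta t/\sqrt n .$$
(b) *With high probability, every $E\in\mathcal L$ has a decomposition*
$$\widetilde E=Y+Z,\qquad Y\in C\ell^2\mathcal K(\|E\|,\|E\|_2),\qquad\|Z\|\le C\ell^{3/2}\sqrt{\nu/n}\,\|E\| .$$

**Proof:** (a) Let $Q$ be Haar distributed of order $m$ or $n$, and let $A,B$ be fixed. Lemma 2.3 and (F3) give, with high probability,
$$\|AQB\|_2\le C\sqrt{\ell/n}\,(\|A\|\|B\|_2+\|A\|_2\|B\|),\qquad\|AQB\|\le C\sqrt{\ell/n}\,\|A\|\|B\| .$$
Apply these bounds to $MVP_a'$ and then, conditionally on $V$, to $P_aU^T(MVP_a')$. It follows that $\widetilde M\in C\ell\,\mathcal K(\rho,\theta)$ with high probability. The distance therefore has median zero on every component. It is $2\theta$-Lipschitz in $(U,V)$, so (F4) applies.

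(b) For $0\le k\le k_1:=\lceil\log_2n\rceil$, take a $2^{-k}$-net $\mathcal N_k$ of the unit ball of $\mathcal L$ from (F5), and adjoin $0$. Apply (a), with $t^2=C4^k\nu\ell$, to all $M\in\mathcal N_k-\mathcal N_{k-1}$ with $\|M\|_2\le3\cdot2^{-k}$. With high probability, all of them satisfy
$$\operatorname{dist}\big(\widetilde M,\,C\ell\,\mathcal K(1,2^{-k})\big)\le C\sqrt{\nu\ell/n}. \tag{2}$$

Let $\|E\|=1$, and choose $k_0$ with $2^{-k_0-1}<\|E\|_2\le2^{-k_0}$. Put $E_{k_0}:=0$. For $k_0<k\le k_1$, let $E_k\in\mathcal N_k$ satisfy $\|E-E_k\|_2\le2^{-k}$. Sum (2) over the differences $E_k-E_{k-1}$. The remainder satisfies $\|E-E_{k_1}\|\le n^{-1/2}$, and (b) follows. □

## 3 A regularized Newton method

We replace the nonsmooth equations $\sigma_i(A(\mathbf c))=\sigma_i^*$ by a smooth square system. For an odd smooth function $\phi$ and a matrix $X=\sum_i\sigma_i\mathbf x_i\mathbf y_i^T$ in singular value form, let
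$$\Phi(X):=\sum_i\phi(\sigma_i)\mathbf x_i\mathbf y_i^T. \tag{3}$$
Since $\Theta(\Phi(X))=\phi(\Theta(X))$, this map is smooth even at multiple singular values.

Fix an odd $C^\infty$ function $\psi$, supported in $[-\frac12,\frac12]$, with $\psi'(0)=1$. Let $\mathcal S$ be a set of prescribed values. Call a width $\eta_s>0$ *admissible* if every other element of $\{0,\sigma_1^*,\dots,\sigma_n^*\}$ is at distance at least $\eta_s$ from $s$. For admissible widths, define
$$\phi(x):=\sum_{s\in\mathcal S\cup(-\mathcal S)}\eta_{|s|}\,\psi\Big(\frac{x-s}{\eta_{|s|}}\Big),\qquad\kappa:=\frac{D(\mathcal S)}{mn},\qquad\mathbf h(\mathbf c):=\frac1\kappa\Pi\Phi(A(\mathbf c)). \tag{4}$$
The summands live on intervals with disjoint interiors, and $\phi$ vanishes at every $\sigma_i^*$. Thus $\mathbf h(\mathbf c^*)=\mathbf 0$. Nonsingularity at the solution can now be proved.

**Lemma 3.1** *If $D(\mathcal S)\ge\nu n\ell^7$, then $\|\mathbf h'(\mathbf c^*)-I\|_2\le1/10$ with high probability.*

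**Proof:** On the spectrum of $\Theta(\Sigma)$, the function $\phi$ vanishes. Its derivative is $1$ on $\pm\mathcal S$ and $0$ at the other eigenvalues. Hence the Fréchet derivative of $\phi$ at $\Theta(\Sigma)$ is the sum of the compressions to the eigenspaces belonging to $\pm\mathcal S$.

Let $\widetilde E_s$ be the $p_s\times q_s$ block of $\widetilde E$ belonging to $s$. It follows that $\mathbf h'(\mathbf c^*)$ is symmetric and
$$\kappa\langle E,\mathbf h'(\mathbf c^*)E\rangle=\sum_{0<s\in\mathcal S}\big\|\tfrac12(\widetilde E_s+\widetilde E_s^T)\big\|^2+\mathbf 1_{0\in\mathcal S}\|\widetilde E_0\|^2 .$$
This form is covered by Lemma 2.4, with $\omega$ the indicator of the blocks, $b=1$, $\bar k=\kappa$ and $\bar\omega\le2\kappa$. The relative error is $O(\ell^{-3/2})$. □

Let $\varsigma\ge\sigma_1^*$ be a given bound, and set
$$r:=\varsigma\ell\sqrt{\nu/n},\qquad\eta_s:=\varsigma\ell^5\sqrt{\nu p_s}\,/n. \tag{5}$$

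**Definition 3.2** *A prescribed value $s$ is separated if the width in* (5) *is admissible and*
$$\sum_{i\le m,\ \sigma_i^*\ne s}\frac{\eta_s}{|\sigma_i^*-s|}\le q_s .$$

Section 6 shows that equally spaced values of multiplicity at least $\nu\ell^{13}$ are separated. The algorithm uses only $\varsigma$, the values in $\mathcal S$ and their multiplicities. The other singular values need not be known.

**Algorithm I: A Regularized Newton Method**

**Step 0.** *Given a set $\mathcal S$ of separated values, define $\mathbf h$ by* (4) *and* (5). *Let $\mathbf c^0\in\mathbb R^d$ be arbitrary, and set $k:=0$.*

**Step 1.** *Compute the largest singular value $\theta_k$ of $\Pi A(\mathbf c^k)$ and associated unit singular vectors $\mathbf x,\mathbf y$. If $\theta_k>2r$, set $\mathbf c^{k+1}:=\mathbf c^k-\frac12\theta_k\Pi(\mathbf x\mathbf y^T)$ and go to Step 3.*

**Step 2.** *Let $J_k:=\mathbf h'(\mathbf c^k)$ if $\|\mathbf h'(\mathbf c^k)-I\|_2\le1/5$, and $J_k:=I$ otherwise. Set $\mathbf c^{k+1}:=\mathbf c^k-J_k^{-1}\mathbf h(\mathbf c^k)$.*

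**Step 3.** *Increase $k$ by one and return to Step 1.*

## 4 Convergence analysis

Step 1 brings the error down to order $r$ in the spectral norm. This can still exceed the gaps between the singular values by a factor close to $\sqrt n$, so ordinary perturbation theory does not apply. We use the following deterministic estimate instead.

**Lemma 4.1** *Let $H,\Delta_0,\Delta_1$ be real symmetric, and put $\Delta:=\Delta_0+\Delta_1$. Let $P\succ0$ satisfy*
$$n^{-1}I\preceq P^2\preceq I,\qquad P^2\succeq(I+H^2)^{-1/2},\qquad\|P\Delta_0P\|_2\le\delta\le\tfrac12 .$$
*Let $\mathcal R:=\psi(H+\Delta)-\psi(H)-\mathrm D\psi(H)\Delta$. Then*
$$\|P^{-1}\mathcal RP^{-1}\|\le C\ell\Big(\delta\|P\Delta P\|+\|P\Delta_1P\|+\big\|\Delta_1\big(I+(H+\Delta)^2\big)^{-1/2}\big\|\Big).$$

**Proof:** Put $H_0:=H+\Delta_0$ and $S:=(I+H_0^2)^{1/2}$. For $y\ge1$ we have $\|P^{-1}(H-\mathrm iy)^{-1}P^{-1}\|_2\le1$. A Neumann series gives $\|P^{-1}(H_0-\mathrm iy)^{-1}P^{-1}\|_2\le2$. Taking imaginary parts, and also using $P^{-2}\preceq nI$, we get
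$$\|P^{-1}(H_0^2+y^2)^{-1}P^{-1}\|_2\le\min\{2/y,\ n/y^2\}.$$
Since $(1+x^2)^{-1/2}\le\int_1^\infty(x^2+y^2)^{-1}dy$, it follows that
$$\|P^{-1}S^{-1/2}\|_2^2\le3\ell. \tag{6}$$

The Helffer–Sjöstrand formula [8, Section 2.2] gives $\psi(x)=\int(x-\zeta)^{-1}d\mathsf m(\zeta)$. Here $\mathsf m$ is a complex measure on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le1$, with $\int|\operatorname{Im}\zeta|^{-3}d|\mathsf m|<\infty$.

Let $R,R_0,R_1$ be the resolvents of $H,H_0,H+\Delta$ at $\zeta$, and let $y:=|\operatorname{Im}\zeta|$. Then $\mathcal R$ is the integral of
$$R\Delta_0R_0\Delta_0R+R\Delta_1R+W,\qquad W:=R_1-R_0=-R_0\Delta_1R_1. \tag{7}$$
We have $\sqrt{1+x^2}/|x-\zeta|\le C/y$ for real $x$. Hence $\|P^{-1}RP^{-1}\|_2\le C/y$ and, by (6), $\|P^{-1}R_0P^{-1}\|_2\le C\ell/y$. After multiplication by $P^{-1}$ on both sides, the first two terms in (7) have norms at most $C\ell y^{-3}\delta\|P\Delta_0P\|$ and $Cy^{-2}\|P\Delta_1P\|$.

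For the last term, note that $W^T=W$. In a real eigenbasis of $S$, the arithmetic-geometric mean inequality gives
$$\|S^{1/2}WS^{1/2}\|\le\|SW\|\le Cy^{-2}\big\|\Delta_1\big(I+(H+\Delta)^2\big)^{-1/2}\big\| .$$
Use (6) and $\|P\Delta_0P\|\le\|P\Delta P\|+\|P\Delta_1P\|$, and integrate. □

**Lemma 4.2** *Suppose that the values in $\mathcal S$ are separated and $D(\mathcal S)\ge\nu n\ell^7$. With high probability,*
$$\|\mathbf h(\mathbf c^*+E)-E\|\le\tfrac15\|E\|\qquad\text{for all }E\in\mathcal L\text{ with }\|E\|_2\le3r .$$

**Proof:** Let $w_s(x):=\min\{1,\eta_s/|x-s|\}$. Let $P_s,P_s'$ be diagonal with entries $w_s(\sigma_i^*)^{1/2}$. Separation gives $\|P_s\|^2\le2p_s$ and $\|P_s'\|^2\le2q_s$.

Put $\underline\eta:=\varsigma\ell^5\sqrt\nu/n$. The intervals $I_s$ with centers $s$ and lengths $\eta_s\ge\underline\eta$ have disjoint interiors and total length at most $m\underline\eta$. Therefore, for every real $x$,
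$$\sum_{s\in\mathcal S}w_s(x)\le C\sum_{s\in\mathcal S}\int_{I_s}\frac{dy}{|x-y|+\underline\eta}\le C\ell. \tag{8}$$
Apply Lemma 2.4 with $k_{ij}=\omega_{ij}=\sum_sw_s(\sigma_i^*)w_s(\sigma_j^*)$. Here $b=C\ell$ and $\bar\omega\le8\kappa$, so
$$\sum_s\|B_s(\widetilde F)\|^2\le C\kappa\|F\|^2\qquad\forall F\in\mathcal L. \tag{9}$$

Decompose $\widetilde E=Y+Z$ by Lemma 2.5(b). Since $\|E\|\le3r\sqrt n$,
$$\|B_s(Y)\|_2\le C\ell^2r\sqrt{p_s/n}=C\ell^{-2}\eta_s .$$
Thus Lemma 4.1 applies with $\delta=C\ell^{-2}$ and
$$H=\frac{\Theta(\Sigma)-sI}{\eta_s},\qquad\Delta_0=\frac{\Theta(Y)}{\eta_s},\qquad\Delta_1=\frac{\Theta(Z)}{\eta_s},\qquad P=\operatorname{diag}(P_s,P_s').$$
Indeed, $P^2=w_s(|\Theta(\Sigma)|)\succeq w_s(\Theta(\Sigma))\succeq(I+H^2)^{-1/2}$, and $P^2\succeq n^{-1}I$ because $\eta_s\ge\varsigma/n$. Call the resulting remainder $\mathcal R_s$.

Conjugation by $\operatorname{diag}(I,-I)$ shows that the terms $s$ and $-s$ in (4) contribute equally to the off-diagonal block of $\phi(\Theta(\cdot))$. For $F\in\mathcal L$ with $\|F\|=1$, we obtain
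$$\begin{aligned}\kappa\,|\langle F,\mathbf h(\mathbf c^*+E)-\mathbf h'(\mathbf c^*)E\rangle|&\le\sum_s\eta_s|\langle\Theta(\widetilde F),\mathcal R_s\rangle|\\&\le C\ell\sum_s\|B_s(\widetilde F)\|\Big(\delta\|B_s(\widetilde E)\|+\|B_s(Z)\|+\|\Theta(Z)\,w_s(\Theta(\Sigma+\widetilde E))\|\Big)\\&\le C\ell\sqrt\kappa\,\big(\delta\sqrt\kappa\,\|E\|+\sqrt\ell\,\|Z\|\big).\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality, (8) and (9). Since $\|Z\|\le C\ell^{-2}\sqrt\kappa\,\|E\|$, the right side is $O(\ell^{-1/2})\kappa\|E\|$. Lemma 3.1 completes the proof. □

**Theorem 4.3** *Let Assumption 2.1 hold, with $n$ sufficiently large in terms of $\alpha$. Suppose that the values in $\mathcal S$ are separated and $D(\mathcal S)\ge\nu n\log^7n$. With probability at least $1-n^{-10}$, for every starting point, Algorithm I satisfies*
$$\|\mathbf c^{k+1}-\mathbf c^*\|\le\Big(1-\frac1{18n}\Big)\|\mathbf c^k-\mathbf c^*\|\qquad\forall k\ge0,$$
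*and $\{\mathbf c^k\}$ converges to $\mathbf c^*$ quadratically.*

**Proof:** Lemma 2.3, with $f=\|\Pi\,\cdot\|_2$, gives $\|\Pi X^*\|_2\le r$ with high probability. Assume this and the conclusions of Lemmas 3.1 and 4.2. Put $E:=\mathbf c^k-\mathbf c^*$, so that $\Pi A(\mathbf c^k)=\Pi X^*+E$.

Suppose that $\theta_k>2r$. Then $\mathbf x^TE\mathbf y\ge\theta_k/2$ and $\|E\|^2\le n(3\theta_k/2)^2$. Hence
$$\|\mathbf c^{k+1}-\mathbf c^*\|^2\le\|E\|^2-\frac{\theta_k^2}4\le\Big(1-\frac1{9n}\Big)\|E\|^2 .$$

Otherwise $\|E\|_2\le3r$, and Lemma 4.2 gives
$$\|\mathbf c^{k+1}-\mathbf c^*\|\le\|J_k^{-1}\|_2\big(\|(J_k-I)E\|+\|\mathbf h(\mathbf c^k)-E\|\big)\le\tfrac12\|E\| .$$

Thus $\mathbf c^k\to\mathbf c^*$. For large $k$ we have $\theta_k\le2r$ and, by Lemma 3.1, $J_k=\mathbf h'(\mathbf c^k)$. The iteration is then Newton's method at a nonsingular zero of a smooth map. □

## 5 A hybrid method

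In this section $m=n$, and the spacing of the singular values is arbitrary. Put
$$\Lambda:=\nu\ell,\qquad\epsilon:=(n/D)^{1/8}.$$
We assume $D\ge n\Lambda^K$, so that $\epsilon\le\Lambda^{-K/8}$. The notation $x\lesssim y$ means $x\le\Lambda^Cy$, with an absolute constant $C$ independent of $K$. The constant $K$ is chosen last.

Without gaps, we can no longer make $\phi$ vanish on the spectrum at the scale we need. We therefore adapt $\phi$ to the current error and remove the resulting offset by a convex program.

Let $\rho\ge\theta>0$ be given. They will bound the Frobenius and spectral norms of the main part of the error. Define
$$f(T):=\frac{\rho\sqrt T+\theta T}{\epsilon n}.$$

**Lemma 5.1** *From $\Sigma,\rho,\theta$ one can compute an integer $T\ge1$ and points $z_a=s_a+\mathrm i\eta$, $1\le a\le N$, with $\eta=f(T)$ and $s_a>0$, such that:*

(a) *the $s_a$ are at least $\eta/2$ apart, and each has at least $T$ of the $\sigma_i^*$ within distance $\eta$;*

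(b) *the weights $w_{ai}:=\eta/|\sigma_i^*-z_a|$ satisfy $\sum_iw_{ai}\le CT\ell$ for every $a$;*

(c) *$NT\le n$ and $NT^2\ge cD/\ell$.*

**Proof:** For a dyadic interval $I=[j2^k,(j+1)2^k)$, let $\#I$ count the $\sigma_i^*$ in $I$. Consider the maximal dyadic intervals with $|I|\le f(\#I)$. They are disjoint and cover all the $\sigma_i^*$, so $\sum_I(\#I)^2\ge D$. Maximality gives $|I|>f(\#I)/2$.

For each power of two $T$, let $N_T$ be the number of these intervals with $T\le\#I<2T$. Choose $T$ to maximize $N_TT^2$, and put $\eta:=f(T)$. Then $N_TT^2\ge cD/\ell$. The corresponding intervals have lengths between $\eta/2$ and $2\eta$, so their midpoints satisfy (a).

The function $t/f(t)$ is nondecreasing. Hence every maximal interval with $\#I<2T$ satisfies $|I|\le2\eta$ and $\#I/|I|\le4T/\eta$. The union $\Omega$ of these intervals has length at most $2n\eta$. Their contribution to $\sum_iw_{ai}$ is therefore at most
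$$CT\int_\Omega\frac{dy}{|y-s_a|+\eta}\le CT\ell .$$

The remaining indices number at most $\sum_{T'>T}2N_{T'}T'\le2N_TT$, by the choice of $T$. The separation of the midpoints gives
$$\sum_a\frac\eta{|x-z_a|}\le C\ell\qquad\forall x\in\mathbb R. \tag{10}$$
Thus the remaining indices contribute at most $CT\ell$ on average over $a$. Keep the $N:=\lceil N_T/2\rceil$ midpoints for which $\sum_iw_{ai}$ is smallest. □

For these points, define
$$g_a:=\frac1n\sum_{i=1}^n\frac{z_a}{(\sigma_i^*)^2-z_a^2},\qquad\phi_{\rho,\theta}(x):=-\frac1N\operatorname{Re}\sum_{a=1}^N\frac{x}{g_a^2(x^2-z_a^2)} .$$
Let $\Phi_{\rho,\theta}$ be the corresponding map (3). Building spectral estimators from resolvents is familiar in random matrix denoising [2]. Here the factors $g_a^{-2}$ make the derivative of $\Pi\Phi_{\rho,\theta}$ close to the identity on $\mathcal L$.

Let $R_a(X):=(\Theta(X)-z_a)^{-1}$, and now put $\kappa:=NT^2/n^2$. Since $g_a=\frac1{2n}\operatorname{tr}R_a(\Sigma)$, Lemma 5.1 gives $\operatorname{Im}g_a\ge T/(4n\eta)$ and
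$$\frac1{N|g_a|^2}\le\frac{16\eta^2}\kappa,\qquad T\ge n\kappa\ge\frac{c}{\epsilon^8\ell}. \tag{11}$$
Set $P_a=P_a':=\operatorname{diag}(w_{ai}^{1/2})$ and $\|Y\|_w^2:=\sum_a\|B_a(Y)\|^2$. By (10) and Lemma 2.4, with high probability,
$$\|Y\|_w\lesssim\|Y\|\quad\forall Y,\qquad\|\widetilde F\|_w\lesssim\sqrt\kappa\,\|F\|\quad\forall F\in\mathcal L. \tag{12}$$

**Lemma 5.2** *With high probability, the offset $\Xi:=\Pi\Phi_{\rho,\theta}(X^*)$ satisfies*
$$\|\Xi\|_2\lesssim\epsilon\,(\rho n^{-1/2}+\theta n^{-1/4}).$$

**Proof:** Fix $\mathbf v_i$ satisfying (1), and let $\mathbf g$ be standard Gaussian. The coefficients of $\Pi(\mathbf g\mathbf v_i^T)$ are Gaussian with covariance at most $\chi I$. Applying (F1) and normalizing $\mathbf g$ gives $\|\Pi(\mathbf u_i\mathbf v_i^T)\|_2\lesssim1/n$.

Now randomize the signs of the $\mathbf u_i$. Another application of (F1) gives
$$\|\Xi\|_2\lesssim\frac1n\Big(\sum_i\phi_{\rho,\theta}(\sigma_i^*)^2\Big)^{1/2}.$$
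By (11), $|\phi_{\rho,\theta}(\sigma_i^*)|\le16\eta\kappa^{-1}\sum_aw_{ai}$. Using (10) and Lemma 5.1, we conclude that
$$\|\Xi\|_2\lesssim\frac{\eta\sqrt{NT}}{n\kappa}=\frac1\epsilon\Big(\frac\rho{\sqrt{NT^2}}+\frac\theta{\sqrt{NT}}\Big)\lesssim\frac1\epsilon\big(\rho D^{-1/2}+\theta D^{-1/4}\big).$$
Finally, $D=n\epsilon^{-8}$. □

The main estimate allows the error to contain a part that is small in the Frobenius norm but may have spectral norm much larger than $\theta$. Let
$$\mathcal T_{\rho,\theta}:=\{F\in\mathcal L:\ \|F\|\le\rho,\ \|F\|_2\le2\theta\}.$$

**Lemma 5.3** *Fix $0\le\mu\le\epsilon^{1/3}\rho$. With high probability, for all $F,E'\in\mathcal T_{\rho,\theta}$ and all $E\in\mathcal L$ with $\|E-E'\|\le\mu$,*
$$|\langle F,\ \Pi\Phi_{\rho,\theta}(X^*+E)-\Xi-E\rangle|\lesssim\rho(\epsilon\rho+\mu).$$

**Proof:** Write $\mathsf P_a:=\operatorname{diag}(P_a,P_a)$ and $\mathsf B_a(Y):=\eta^{-1}\mathsf P_a\Theta(Y)\mathsf P_a$. For a family $M=(M_a)$ of matrices of order $2n$, put $\widehat M_a:=\eta\,\mathsf P_a^{-1}M_a\mathsf P_a^{-1}$ and
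$$[Y,M]:=-\frac1{2N}\operatorname{Re}\sum_ag_a^{-2}\operatorname{tr}\big(\Theta(Y)M_a\big).$$
Then $\langle Y,\Phi_{\rho,\theta}(X)\rangle=[Y,R(X)]$. By (11),
$$|[Y,M]|\le\frac{C\eta}\kappa\,\|Y\|_w\Big(\sum_a\|\widehat M_a\|^2\Big)^{1/2}. \tag{13}$$
Let $R^0:=R(\Sigma)$, and note that $\|\widehat R^0_a\|_2\le1$. We proceed in four steps.

*The linear term.* The diagonal blocks of $R_a^0$ are $\operatorname{diag}(x_{ai})$, and its off-diagonal blocks are $\operatorname{diag}(y_{ai})$, where
$$x_{ai}:=\frac{z_a}{(\sigma_i^*)^2-z_a^2},\qquad y_{ai}:=\frac{\sigma_i^*}{(\sigma_i^*)^2-z_a^2},\qquad|x_{ai}|,|y_{ai}|\le\frac{w_{ai}}\eta .$$
Thus
$$-[\widetilde F,R^0\Theta(\widetilde E)R^0]=\frac1N\operatorname{Re}\sum_{a,i,j}g_a^{-2}\big(x_{ai}x_{aj}\widetilde F_{ij}\widetilde E_{ij}+y_{ai}y_{aj}\widetilde F_{ij}\widetilde E_{ji}\big).$$
Apply Lemma 2.4 to $\kappa$ times this symmetric form, with $\omega_{ij}=C\sum_aw_{ai}w_{aj}$. Here $b\lesssim1$ and $\bar\omega\lesssim\kappa$. The average of $x_{ai}x_{aj}$ is $g_a^2$, so $\bar k=\kappa+O(\ell/n)$, where the error comes from the terms $y_{ai}^2$. By (11),
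$$\big|[\widetilde F,R^0\Theta(\widetilde E)R^0]+\langle F,E\rangle\big|\lesssim\epsilon\rho^2. \tag{14}$$

*Splitting the error.* Put $\theta_*:=\rho/\sqrt T$. By (F5), the ball of radius $\mu$ in $\mathcal L$ has a $\theta_*$-net $\mathcal N$ with
$$\log|\mathcal N|\le C\Lambda\mu^2/\theta_*^2\le C\Lambda\epsilon^{2/3}T. \tag{15}$$
Split each $M\in\mathcal N$ as $M=M_++M_-$, where $M_+$ consists of the singular components exceeding $\theta_*$. Then $\operatorname{rank}M_+\le\epsilon^{2/3}T$.

Given $E$ and $E'$, choose $M\in\mathcal N$ with $\|E-E'-M\|_2\le\theta_*$. Then $\|E-M\|\le3\rho$ and $\|E-M\|_2\le2\theta+\theta_*$. Use Lemma 2.5 with $p_a=q_a=CT\ell$. Apply part (b) to $E-M$ and to $F$. Apply part (a) simultaneously to all the matrices $M_-$, with $t^2=\log|\mathcal N|+C\ell$. Since $\rho\sqrt T+\theta T=\epsilon n\eta$, we obtain
$$\widetilde E=O+Y+Z,\qquad\widetilde F=Y'+Z',\qquad O:=\widetilde M_+,$$
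where
$$\|\mathsf B_a(Y)\|_2,\ \|\mathsf B_a(Y')\|_2\lesssim\epsilon,\qquad\|Z\|,\ \|Z'\|\lesssim\rho/\sqrt n\lesssim\epsilon\sqrt\kappa\,\rho. \tag{16}$$

*The part of low rank.* We claim that, with high probability, for all $M\in\mathcal N$ and all $a$,
$$\|\widehat R_a(\Sigma+O)\|_2\le C\ell,\qquad\|B_a(O)\|\le C\ell\mu T/n. \tag{17}$$
Fix $M$ and $a$. We may suppose that $k:=\operatorname{rank}M_+\ge1$. The column and row spaces of $O$ are independent and uniformly distributed. Represent them as the ranges of independent Gaussian $n\times k$ matrices $G_1,G_2$.

Choose $T$ indices with $|\sigma_i^*-s_a|\le\eta$, and let $G_0$ consist of these rows of $[G_1,G_2]$. For large $K$ we have $2k\le T/16$. By (F3), except with probability $Ce^{-cT}$,
$$\sigma_{\min}(G_0)^2\ge T/4,\qquad\|P_aG_j\|_2^2\le CT\ell,\qquad\sigma_{\min}(G_j)^2\ge n/4\qquad(j=1,2).$$
The last two bounds give the second assertion in (17).

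For the first, write $\Theta(O)=\Gamma S\Gamma^T$, where $\Gamma:=\operatorname{diag}(G_1,G_2)$ and $S$ is real, symmetric and invertible. Woodbury's identity gives
$$R_a(\Sigma+O)=R_a^0-R_a^0\Gamma\big(S^{-1}+\Gamma^TR_a^0\Gamma\big)^{-1}\Gamma^TR_a^0 .$$
The imaginary part of the matrix in parentheses is at least $(4\eta)^{-1}G_0^TG_0$. Its inverse therefore has spectral norm at most $16\eta/T$. Together with $\|\mathsf P_a\Gamma\|_2^2\le CT\ell$, this proves the first assertion. By (11) and (15), a union bound over $M$ and $a$ establishes the claim when $K$ is large.

*The nonlinear terms.* Put $R^1:=R(\Sigma+O+Y)$ and $R^2:=R(\Sigma+\widetilde E)$. By (16), (17) and a Neumann series, $\|\widehat R_a^1\|_2\le C\ell$. In view of (14), it remains to pair $\widetilde F$ with
$$R^2-R^0+R^0\Theta(\widetilde E)R^0=M^{(1)}+R^0\Theta(Z)R^0+(R^2-R^1), \tag{18}$$
where $M^{(1)}:=R^0\Theta(O+Y)(R^0-R^1)$.

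The resolvent identity gives
$$\widehat M_a^{(1)}=\widehat R^0_a\mathsf B_a(O)(\widehat R_a^0-\widehat R_a^1)+\widehat R_a^0\mathsf B_a(Y)\widehat R_a^0\mathsf B_a(O+Y)\widehat R_a^1 .$$
Hence $\|\widehat M_a^{(1)}\|\lesssim\|\mathsf B_a(O)\|+\epsilon\|\mathsf B_a(O+Y)\|$. By (12), (16) and (17),
$$\|O\|_w\lesssim\sqrt\kappa\,\mu,\qquad\|Z\|_w\lesssim\epsilon\sqrt\kappa\,\rho,\qquad\|\widetilde F\|_w,\ \|Y'\|_w,\ \|O+Y\|_w\lesssim\sqrt\kappa\,\rho .$$
Thus (13) bounds the contribution of the first two terms in (18) by $\Lambda^C\rho(\epsilon\rho+\mu)$.

For the third term, use $\widetilde F=Y'+Z'$. The resolvent identity, (10) and (11) give
$$|[Z',R^2-R^1]|\le\frac C\kappa\sum_a\|\Theta(Z')\eta R_a^2\|\,\|\Theta(Z)\eta R_a^1\|\lesssim\frac{\|Z'\|\|Z\|}\kappa\lesssim\epsilon\rho^2 .$$
For $Y'$, expand
$$R^2-R^1=-R^1\Theta(Z)R^1+R^1\Theta(Z)R^2\Theta(Z)R^1 .$$
By (13), the first summand contributes at most $\Lambda^C\epsilon\rho^2$. For the second, (16) gives $\eta^2\|R_a^1\Theta(Y')R_a^1\|_2\lesssim\eta$. The trace norm of $\Theta(Z)R_a^2\Theta(Z)$ is at most $\operatorname{tr}(\Theta(Z)|R_a^2|\Theta(Z))$, because $R_a^2$ is normal. Moreover, $\sum_a\eta|R_a^2|\preceq C\ell I$ by (10). The second summand therefore contributes at most $\Lambda^C\|Z\|^2/\kappa\lesssim\epsilon\rho^2$. □

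We can now state the method. On $\mathcal L$, define the dual of the spectral norm,
$$\|F\|_\diamond:=\max\{\langle F,M\rangle:\ M\in\mathcal L,\ \|M\|_2\le1\}.$$
For the additive problem this is the $\ell_1$-norm. Let $\gamma$ be the least distance between distinct elements of $\{0,\sigma_1^*,\dots,\sigma_n^*\}$, and put $k_*:=\lceil\log_2(n^3\|\Sigma\|/\gamma)\rceil$.

**Algorithm II: A Hybrid Method**

**Step 0.** *Let $\mathbf c^0:=-\Pi A_0$ and $k:=0$.*

**Step 1.** *Set $\rho:=2^{-k}\|\Sigma\|$, $\theta:=\rho$ and $\mathbf c:=\mathbf c^k$. Do the following twice: with $\tau:=\frac14n^{-1/4}\theta$, compute*
$$F:=\operatorname*{argmin}_{M\in\mathcal T_{\rho,\theta}}\ \tfrac12\|M-\Pi\Phi_{\rho,\theta}(A(\mathbf c))\|^2+\tau\|M\|_\diamond, \tag{19}$$
*and replace $(\mathbf c,\theta)$ by $(\mathbf c-F,2\tau)$. Then set $\mathbf c^{k+1}:=\mathbf c$.*

**Step 2.** *Increase $k$ by one. If $k<k_*$, return to Step 1.*

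**Step 3.** *Continue with Newton's method for $\mathbf h=\mathbf 0$, where $\mathbf h$ is given by* (4) *with all prescribed values and all widths equal to $\gamma$.*

We call one pass through Step 1 a *sweep*. Problem (19) is a strongly convex program with a semidefinite representation. For the additive problem it reduces to soft thresholding followed by clipping.

**Theorem 5.4** *There is an absolute constant $K$ with the following property. Let Assumption 2.1 hold with $m=n$ sufficiently large, and suppose that $D\ge n(\nu\log n)^K$. Then:*

(a) *For each $k\le k_*$, with probability at least $1-kn^{-10}$, Algorithm II satisfies*
$$\|\mathbf c^k-\mathbf c^*\|\le2^{-k}\|\Sigma\| .$$

(b) *With probability at least $1-(k_*+1)n^{-10}$, the whole sequence converges to $\mathbf c^*$ quadratically.*

**Proof:** (a) Initially, $\|\mathbf c^0-\mathbf c^*\|=\|\Pi X^*\|\le\|\Sigma\|$. All values of $\rho$ and $\theta$ in the algorithm are deterministic. We may therefore assume Lemmas 5.2 and 5.3 for them, with $\mu=0$ and $\mu=\epsilon^{1/3}\rho$. This costs at most $n^{-10}$ in probability per sweep.

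Consider one solution of (19). Suppose that the current error $E=\mathbf c-\mathbf c^*$ satisfies, for some $E'\in\mathcal L$,
$$\|E'\|\le\rho,\qquad\|E'\|_2\le\theta,\qquad\|E-E'\|\le\mu. \tag{20}$$
Since $\theta\ge\frac12\rho n^{-1/4}$, Lemma 5.2 gives $\|\Xi\|_2\le\tau$ for large $K$.

Let $\operatorname{proj}$ be the metric projection in $\mathcal L$ onto the spectral norm ball of radius $\tau$, and set
$$F_1:=E'+\Xi-\operatorname{proj}(E'+\Xi).$$
By Moreau's decomposition, $F_1$ minimizes $\frac12\|M-E'-\Xi\|^2+\tau\|M\|_\diamond$ over $\mathcal L$. Both $\operatorname{proj}$ and $I-\operatorname{proj}$ are nonexpansive, and $\operatorname{proj}(\Xi)=\Xi$. Hence
$$\|F_1\|\le\rho,\qquad\|E'-F_1\|\le\rho,\qquad\|E'-F_1\|_2\le2\tau .$$
In particular, $F_1\in\mathcal T_{\rho,\theta}$.

Adding the optimality inequalities for $F$ and $F_1$, and then using Lemma 5.3, gives
$$\|F-F_1\|^2\le\langle F-F_1,\ \Pi\Phi_{\rho,\theta}(X^*+E)-\Xi-E'\rangle\lesssim\rho(\epsilon\rho+\mu).$$
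The new error $E-F$ therefore satisfies (20), with $E'$ replaced by $E'-F_1$, $\theta$ replaced by $2\tau$, and $\mu$ replaced by $\Lambda^C\sqrt{\rho(\epsilon\rho+\mu)}$.

At the start of a sweep, (20) holds with $E'=E$ and $\mu=0$. Take $K$ large. After the first program, it holds with $\mu=\epsilon^{1/3}\rho$, because $\Lambda^C\epsilon^{1/2}\le\epsilon^{1/3}$. After the second, it holds with
$$\theta=\frac\rho{4\sqrt n},\qquad\mu=\Lambda^C\epsilon^{1/6}\rho\le\frac\rho4 .$$
The error is then at most $\sqrt n\,\theta+\mu\le\rho/2$, which proves (a).

(b) Take $K\ge7$. Lemma 3.1 gives $\|\mathbf h'(\mathbf c^*)-I\|_2\le1/10$ with high probability. By the integral formula in Lemma 4.1, the matrix function $\psi$ has bounded second derivative in the Frobenius norm. There are at most $2n$ terms in (4), and $n^2/D\le n$. Thus $\mathbf h'$ is Lipschitz with constant $Cn^2/\gamma$.

By (a), Step 3 starts within distance $\gamma/n^3$ of $\mathbf c^*$. For large $n$, this lies in the ball of quadratic convergence of Newton's method. □

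**Remark 5.5** *The gap $\gamma$ determines only when Step 3 begins. It does not affect the rate in* (a). *The proof is unchanged if the minimizer in* (19) *is computed only to within $\epsilon\rho$, and $\epsilon\ge n^{-1/8}$.*

## 6 Examples

In the following examples, $m=n$ is large and Assumption 2.1 holds.

**Example 6.1** *For the additive problem $A(\mathbf c)=A_0+\operatorname{diag}(\mathbf c)$, we have $d=n$ and $\nu=1$. Theorem 5.4 applies to every list with $D\ge n\ell^K$. It suffices that all multiplicities be at least $2\ell^K$, or that one be at least $(2n\ell^K)^{1/2}$. Proposition 2.2 shows that $D\ge n$ is necessary.*

**Example 6.2** *Let $\mathcal L$ be the space of Toeplitz matrices or of Hankel matrices, so that $d=2n-1$. The normalized diagonals, or antidiagonals, give $\nu\le2\sum_{j\le n}1/j\le2+2\ell$. Theorem 5.4 applies when $D\ge n(3\ell^2)^K$, which is within a power of $\ell$ of the necessary condition.*

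**Example 6.3** *Let the unknowns be the entries in any fixed pattern with at most $\nu$ positions in each row and column. Prescribe the values $j\varsigma t/n$, $1\le j\le n/t$, each with multiplicity $t$. Then*
$$\sum_{\sigma_i^*\ne s}|\sigma_i^*-s|^{-1}\le2n(1+\ell)/\varsigma .$$
*If $t\ge\nu\ell^{13}$, all values are separated and Theorem 4.3 applies. For a pattern with $\nu n$ positions, $t\ge2\nu-1$ is necessary.*

**Example 6.4** *For the same patterns, let $X^*$ have rank $n-t$, with unknown nonzero singular values in $[\varsigma/b,\varsigma]$. Theorem 4.3, with $\mathcal S=\{0\}$, completes the matrix when*
$$t\ge\max\big\{(\nu n\ell^7)^{1/2},\ \nu b^2\ell^{10}\big\}.$$
*The rank may thus be $n-o(n)$.*

These results are asymptotic. We have not optimized the logarithmic factors or run numerical tests. We do not know whether the separation condition can be removed for rectangular matrices, or whether it can be removed while keeping the linear dependence on $\nu$ in Theorem 4.3.
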